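\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\med}[1]{\langle #1\rangle}

\title{Coupled replicas and ergodicity breaking up to stretched exponential times in the Sherrington-Kirkpatrick model with zero or Gaussian field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study local dynamics started in equilibrium for the Sherrington-Kirkpatrick model, at any positive temperature, with zero or centered Gaussian external field. We prove that the overlap of the moving configuration with an independent replica is asymptotically a constant of motion during $\exp(N^\gamma)$ steps, for every $\gamma<1/9$. This holds for any dynamics which preserves the Gibbs state and flips $o(N)$ spins per step. As a consequence, everywhere below the Almeida-Thouless line, Glauber dynamics started from an equilibrium sample remains at positive average distance from equilibrium over such times. The proof combines a sum rule, which gives the Parisi formula with an explicit error, with a bound for three coupled replicas, which gives ultrametricity on a polynomially small scale. Each doubling of the time can then change the overlap only by an amount of this scale. The exponent expected in physics is $1/3$, and we do not reach it.
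\end{abstract}

\section{Introduction}

We consider the Sherrington-Kirkpatrick model \cite{SK} in its low temperature phase, and ask how long a local dynamics, started in equilibrium, needs to leave the valley where it begins. In the physical picture \cite{MPV}, \cite{Som}, replica symmetry breaking means breaking of ergodicity, and this time grows like $\exp(N^{1/3})$ \cite{RM}, \cite{BM}. Rigorous results on the dynamics include a spectral gap at high temperature \cite{EKZ}, and the mixing exponent at the critical point \cite{OAI1}. At low temperature, exponential lower bounds on the mixing time were found in \cite{BJ}, under a condition on the free energy landscape, and in \cite{Sel}. They concern the worst starting point, and do not decide what happens from a typical one.

For typical starting points, the natural idea is to look for a forbidden value of the overlap. But at zero field the Parisi measure is supported by a full interval \cite{Lop}, and describes the overlaps of the unperturbed model \cite{AL}, so that there is no gap to cross. The closest earlier result known to us is a preprint of OpenAI \cite{OAI2}, which we quote from memory. It gives a stretched exponential obstruction to mixing from typical states at zero field, with a very small exponent. It also relies on a quantitative Parisi formula and on bounds for constrained replicas.

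Here we prove a conservation law. Let the external field be zero or centered Gaussian. Let $\sigma_0,\dots,\sigma_T$ be a trajectory in equilibrium, with one spin flip per step, and let $\tau$ be an independent replica. We show that, with high probability, above any fixed level exceeding the bottom of the Parisi support, the overlap between $\sigma_k$ and $\tau$ varies by at most
$$C\,N^{-1/9}(\log N)^{1/3}\,\log T.$$
Thus all levels of the Parisi hierarchy are frozen up to times $\exp(N^{1/9-o(1)})$. The obstruction does not come from the global spin flip, and is present in a field, in the whole region below the Almeida-Thouless line.

The mechanism is ultrametricity. An exactly ultrametric space cannot be crossed by small steps. If the ultrametric inequality holds up to an error $\delta$, a crossing needs $\exp(c/\delta)$ steps. The theorems of \cite{Pan13}, \cite{AL} do not suffice for this argument, because a long trajectory visits very rare configurations. We need a polynomially small $\delta$, with stretched exponentially small exceptions. We obtain it by following the strategy of Guerra and Toninelli \cite{GT}, who control overlaps at high temperature by comparing a sum rule for one system with a bound for coupled replicas.

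We borrow several tools. The sum rule uses the adaptive interpolation of \cite{BaM}, together with the Brascamp-Lieb inequality applied conditionally on the spins, an idea taken from the recent works on nonconvex models \cite{BoM}, \cite{EAd}, \cite{Int}. The cost of violating ultrametricity was studied with the replica method in \cite{FPV}. Talagrand proposed to estimate it through his bound for several replicas \cite{Tal}, \cite{Pan18}, where the difficulty is to choose the parameters \cite{PT}. We choose them by a fixed point argument, and analyze the bound through martingales, in the spirit of \cite{AC2}, \cite{Mou}.

The paper is organized in this way. Section 2 contains the definitions, and some properties of the Parisi equation. In Section 3 we bound the finite size correction to the free energy. Sections 4 and 5 deal with three coupled replicas. The main results, Theorems \ref{main} and \ref{glauber}, are stated and proved in Section 6. Section 7 lists what remains open.

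\section{The model and the Parisi diffusion}

For $\sigma\in\{-1,1\}^N$, and $h\ge0$, the Hamiltonian is
$$H_N(\sigma,J)=-U(\sigma)-h\sum_iJ_i\sigma_i,\qquad U(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j}J_{ij}\sigma_i\sigma_j,$$
where all $J_{ij}$, $J_i$ are independent unit Gaussians. Fix $\beta>0$. We call $Z_N$ the partition function, $\omega_J$ the Gibbs state, and $\Omega_J$ the product state for several replicas. We put $\alpha_N=N^{-1}E\log Z_N$, and $\med{\cdot}=E\Omega_J(\cdot)$. The overlap is $q(\sigma,\tau)=N^{-1}\sigma\cdot\tau$, written $q_{ij}$ for the replicas $i,j$. The model is invariant under the gauge transformations
$$\sigma_i\to\epsilon_i\sigma_i,\qquad J_{ij}\to\epsilon_i\epsilon_jJ_{ij},\qquad J_i\to\epsilon_iJ_i,\qquad\epsilon_i=\pm1.$$
Positive constants $c,C$ may change from line to line. They depend only on $\beta$, $h$, and the fixed levels called $a$ and $s_*$ below. We take $N$ large. For matrices, $\|\cdot\|$ is the Hilbert-Schmidt norm, and $\ge$ is the semidefinite order.

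Given a probability measure $\nu$ on $[0,1]$, let $x(s)=\nu([0,s])$, and let $\Phi(s,y)$ solve
$$\partial_s\Phi+\frac{\beta^2}2\bigl(\Phi''+x(s)\Phi'^2\bigr)=0,\qquad\Phi(1,y)=\log2\cosh y,$$
where primes denote $y$ derivatives. With $z$ a unit Gaussian, the Parisi functional is
$$\mathcal P(\nu)=E\Phi(0,\beta hz)-\frac{\beta^2}2\int_0^1s\,x(s)\,ds.$$
Its minimum $\bar\alpha$ is the limit of $\alpha_N$ \cite{Gue}, \cite{Tal}. We call $\mu$ the minimizer, and $q_{\min}$ the smallest point of its support. Unless stated otherwise, $x$ and $\Phi$ refer to $\mu$.

We recall some standard facts \cite{AC1}, \cite{AC2}, \cite{Lop}. The function $\Phi$ is even in $y$. Its $y$ derivatives of positive order are bounded, Lipschitz in $(s,y)$, and continuous in $\nu$. Moreover $0<\Phi''\le1$, and $\Phi'(s,\cdot)$ has range $(-1,1)$. Consider the diffusion
$$dX_s=\beta^2x(s)\Phi'(s,X_s)\,ds+\beta\,dB_s,\qquad X_0=\beta hz,$$
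and let $M_s,g_s,\theta_s$ be the values of $\Phi',\Phi'',\Phi'''$ at $(s,X_s)$. By It\^o's formula,
\begin{equation}\label{ito}
dM=\beta g\,dB,\qquad dg=\beta\theta\,dB-\beta^2xg^2\,ds.
\end{equation}
We put $\Gamma(s)=EM_s^2$, and $n(s)=(E\theta_s^2)^{1/2}$.

\begin{theorem}\label{site}
(a) We have $\Phi''=\chi(s,\Phi')$ and $\Phi'''=\vartheta(s,\Phi')$, where $\chi(s,m)$, $\vartheta(s,m)$ are Lipschitz in $(s,m)$, respectively even and odd in $m$, and
$$|\vartheta|\le2\chi,\qquad\partial_m(\vartheta/\chi)\le-c.$$
(b) $Eg_s^{-4}\le C$, and $c\le d\Gamma/ds\le C$.

\noindent
(c) For $s_*>0$, on $[s_*,1]$ the function $n$ is Lipschitz, $n\ge c$, and $\frac d{ds}E(g_s^2-2g_s)\ge c$.
\end{theorem}

\begin{proof}
Let $\ell=\log\Phi''$, and $w=-\ell''$. Proposition 3.1 of \cite{Lop} gives $|\ell'|\le2$ and $0\le w\le2$, for every $\nu$, when $x(s)>0$. By continuity in $\nu$, this holds also when $x(s)=0$. We claim that
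\begin{equation}\label{logc}
w\ge2e^{-2\beta^2}\Phi''.
\end{equation}
It is enough to take $\nu$ with finite support. Put $r=\beta^2(1-s)$, and $\mathcal L=\frac12\partial_y^2+(\ell'+x\Phi')\partial_y$. Between atoms, differentiation of the Parisi equation gives
$$(\partial_r-\mathcal L)\Phi''=(x\Phi''-\ell'^2)\Phi'',\qquad(\partial_r-\mathcal L)w=-w^2+3x\Phi''w-2x\Phi''\ell'^2.$$
Hence $w-2x\Phi''$ is annihilated by $\partial_r-\mathcal L+w-x\Phi''$, while $2(1-x)e^{-2r}\Phi''$ is a subsolution. The two functions agree at $r=0$, and at each atom the first jumps upward by at least as much as the second. The maximum principle gives (\ref{logc}).

Now $\partial_m\chi=\vartheta/\chi=\ell'$, $\partial_m\vartheta=\ell'^2-w$, and $\partial_m(\vartheta/\chi)=-w/\Phi''$. When $s$ varies at fixed $m=\Phi'(s,y)$, the point $y$ moves with the bounded speed $\beta^2(\ell'/2+x\Phi')$. This proves (a).

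For (b), notice that $\Phi''\ge ce^{-2|y|}$, that $X_s$ is a Gaussian plus a bounded term, and that $d\Gamma/ds=\beta^2Eg_s^2$. For (c), $n^2$ is Lipschitz by It\^o's formula, and is positive for $s>0$, since $|\theta|\ge cg|M|$ and $\Gamma(s)>0$. Finally, by (\ref{ito}), the derivative of $E(g^2-2g)$ is $\beta^2E[\theta^2+2xg^2(1-g)]\ge\beta^2n^2$.
\end{proof}

\section{A sum rule for the finite size correction}

The bound for coupled replicas will compare their free energy with $\bar\alpha$. To deduce something about the Gibbs state, we must know how far $\alpha_N$ can fall below $\bar\alpha$. We recall that Aronow and Lopatto have obtained a sharper rate at zero field. The following estimate also covers the Gaussian field, and has a short proof.

\begin{theorem}\label{rate}
$\alpha_N\ge\bar\alpha-CN^{-1/3}\log N$.
\end{theorem}

We use Guerra's scheme \cite{Gue} with $N$ levels $l=0,\dots,N-1$, and write $\av$ for the average over $l$. Let $z_l\in\mathbb R^N$ be independent centered Gaussian vectors with covariance $v_lI$, $v_l>0$. Put $Y_l=z_0+\dots+z_l$, $y_l=v_0+\dots+v_l$, and $u_l=l/N$. The external field is included in $z_0$, and in this section $J=(J_{ij})$. Define
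$$F_{N-1}(J,Y)=\log\sum_\sigma e^{\beta\sqrt t\,U(\sigma)+Y\cdot\sigma},\qquad F_{l-1}(J,Y)=\frac1{u_l}\log E_{z_l}e^{u_lF_l(J,Y+z_l)},$$
and $\varphi(t,y)=N^{-1}EF_0(J,z_0)$.

We tilt each $z_l$, $l\ge1$, by $\exp u_l(F_l-F_{l-1})$, and finally draw $\sigma$ from the Gibbs state. The resulting density of the Gaussian variables and $\sigma$, with respect to the Gaussian measure, is
\begin{equation}\label{dens}
\exp\Bigl(\beta\sqrt t\,U(\sigma)+Y_{N-1}\cdot\sigma-\frac1N\sum_lF_l(J,Y_l)\Bigr).
\end{equation}
In the rest of the section, $E$ refers to this law. Let $m_l$, $K_l$ be the mean and covariance of $\sigma$, given $J,z_0,\dots,z_l$, and let $S_l=\nabla_Y^2F_l$. Differentiating the recursion, with $E_l$, $\Cov_l$ the corresponding conditional operations, we find
$$m_l=\nabla_YF_l,\qquad S_l=E_lS_{l+1}+u_{l+1}\Cov_l(m_{l+1}),\qquad S_{N-1}=K_{N-1}.$$
Hence $u_{l+1}K_l\le S_l\le K_l\le NI$. Put
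$$W_l=|m_l|^2/N,\qquad p_l=EW_l,\qquad V_l=N^{-2}E\|m_lm_l^T+K_l\|^2-p_l^2.$$
The $p_l$ are nondecreasing in $l$. The usual integration by parts \cite{Gue} gives
\begin{equation}\label{der}
\partial_t\varphi=\frac{\beta^2}4\bigl(1-\av p_l^2-\av V_l\bigr),\qquad\partial_{y_l}\varphi=\frac12\Bigl(1_{\{l=N-1\}}-\frac{p_l}N\Bigr).
\end{equation}

Consider the trajectory $\dot y_l=-\beta^2p_l(t,y)$, solved backward from $y_l(1)=\beta^2h^2+(l+1)N^{-2}$. It exists on $[0,1]$, because the $p_l$ are smooth in $v>0$, and the $v_l$ increase, with bounded speed, as $t$ decreases. Along it,
$$\frac{d\varphi}{dt}=\frac{\beta^2}4\bigl(1-2p_{N-1}+\av p_l^2-\av V_l\bigr).$$
Let $\bar p_l=\int_0^1p_l\,dt$, and $\nu=\av\delta_{\bar p_l}$. By (\ref{der}), the terms $(l+1)N^{-2}$ change $\varphi$ by at most $1/N$. Up to this error, the value of $\varphi$ at $t=1$ is $\alpha_N$, and its value at $t=0$, where the sites are independent, is $\mathcal P(\nu)-\frac{\beta^2}4(1-2\bar p_{N-1}+\av\bar p_l^2)$. We obtain the sum rule
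\begin{equation}\label{sum}
\alpha_N=\mathcal P(\nu)+\frac{\beta^2}4\int_0^1\av(p_l-\bar p_l)^2dt-\frac{\beta^2}4\int_0^1\av V_l\,dt+O(1/N).
\end{equation}
Since $\mathcal P(\nu)\ge\bar\alpha$, we only have to bound the last integral.

We begin with $\kappa_l=N^{-1}E\|S_l\|_{\rm op}\le1$. Write the recursion as an integral over $Y+z_{l+1}$, and differentiate the Gaussian kernel. With $v=v_{l+1}$, this gives
$$\Cov_l(m_{l+1},z_{l+1})=vS_l,\qquad\Cov_l(z_{l+1})=vI+u_{l+1}v^2S_l\le v(1+Nv)I.$$
By linear regression, $\Cov_l(m_{l+1})\ge vS_l^2/(1+Nv)$. Taking the trace,
$$\kappa_l^2\le(p_{l+1}-p_l)\Bigl(1+\frac1{Nv_{l+1}}\Bigr).$$
Along the trajectory, $\beta^2(p_{l+1}-p_l)/v_{l+1}=-\frac d{dt}\log v_{l+1}$, and $N^{-2}\le v_{l+1}\le C$. Therefore
\begin{equation}\label{jac}
\int_0^1\av\kappa_l^2\,dt\le\frac{C\log N}N.
\end{equation}

Next, let $\bar R$ be the average of $R_j=\sigma\cdot m_j/N$ over a set $I$ of $k$ levels. Given $\sigma$, the law (\ref{dens}) is log-concave, since each $F_j$ is convex in all the Gaussian variables. Its potential has Hessian at least $\mathcal H/N$, where $\mathcal H$ is the full Hessian of $\sum_{j\in I}F_j$. If $e$ is the direction which shifts $z_0$ by $\sigma$, then $\nabla\bar R=\mathcal He/(kN)$. The Brascamp-Lieb inequality \cite{BL} states that $\Var f\le E[\nabla f\cdot(\nabla^2\mathcal U)^{-1}\nabla f]$ for a density $e^{-\mathcal U}$ with $\nabla^2\mathcal U>0$. By gauge invariance, the conditional law of $\bar R$ does not depend on $\sigma$. Thus
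\begin{equation}\label{bl}
\Var\bar R\le\frac{E\,e\cdot\mathcal He}{k^2N}=\frac1{k^2N}\sum_{j\in I}E\,\sigma\cdot S_j\sigma\le\frac N{k^2}\sum_{j\in I}\kappa_j.
\end{equation}

To pass to a single level, put $b_j=N^{-1}E\|K_j\|_{\rm op}\le N\kappa_j/(j+1)$. Then
$$V_l\le\Var W_l+2b_l,\qquad E(R_j-W_j)^2\le b_j,\qquad ER_j=p_j.$$
For $j<j'$ we also have $W_{j'}-W_j\ge2m_j\cdot(m_{j'}-m_j)/N$, and the right hand side has second moment at most $4b_j$. So $W_l$ lies, up to these errors, between the averages of $R_j$ over the $k$ preceding and the $k$ following levels. For $1\le k\le k_l=\lfloor\frac12\min(l,N-1-l)\rfloor$, we get from (\ref{bl})
\begin{equation}\label{win}
V_l\le C\Bigl[\Bigl(\frac kNp_l^*\Bigr)^2+\frac Nk\kappa_l^*\Bigr],
\end{equation}
where
$$p_l^*=\sup_{k\ge1}\frac Nk(p_{l+k}-p_{l-k}),\qquad\kappa_l^*=\sup_{k\ge0}\frac1{2k+1}\sum_{|j-l|\le k}\kappa_j.$$
Here $p$ is extended by its extreme values, and $\kappa$ by zero. Summing over dyadic $k$ gives $\av p_l^*\le C\log N$, and the Hardy-Littlewood maximal inequality gives $\av\kappa_l^{*2}\le C\av\kappa_l^2$. Since $p_l^*\le N$, the best $k$ in (\ref{win}) yields
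$$V_l\le C\bigl[(p_l^*\kappa_l^*)^{2/3}+N\kappa_l^*/k_l+p_l^*/N\bigr].$$
We use this when $k_l\ge N^{2/3}$, and $V_l\le1$ otherwise. By H\"older's inequality,
$$\av V_l\le C\Bigl[(\log N)^{2/3}(\av\kappa_l^2)^{1/3}+N^{1/6}(\av\kappa_l^2)^{1/2}+N^{-1/3}\Bigr].$$
By (\ref{jac}), the integral over $t$ is at most $CN^{-1/3}\log N$. Together with (\ref{sum}), this proves Theorem \ref{rate}.

\section{Three coupled replicas}

Let $Q$ be the overlap matrix of some triple of configurations, and let $Z_N(Q)$ be the partition function of three replicas constrained to have this overlap matrix. In this section we assume that $Q$ is positive definite.

A \emph{path} is a Lipschitz function $\pi(t)$, $0\le t\le3$, with values in the symmetric $3\times3$ matrices, such that
$$\pi(0)=0,\qquad\pi(3)=Q,\qquad\dot\pi\ge0,\qquad\tr\dot\pi=1,$$
together with a nondecreasing $u:[0,3]\to[0,1]$. We write $s_i=\pi_{ii}$, and $x_i=x(s_i)$. Each path gives a bound on $Z_N(Q)$, and we choose it in the following way.

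\begin{theorem}\label{path}
There are a path $(\pi,u)$, and a Lipschitz matrix function $A(t)\ge0$, such that almost everywhere
\begin{equation}\label{comp}
\dot A=u\dot\pi-\diag(x_i\dot s_i),\qquad A\dot\pi=0.
\end{equation}
\end{theorem}

\begin{proof}
Let $\hat x(s)=\int_0^sx$, with $x=1$ beyond $1$. This function is convex. Fix an integer $K$. Our variables are matrices $P_1,\dots,P_K\ge0$ of trace $3/K$, a probability vector $(w_0,\dots,w_K)$, and a traceless symmetric $L$ with $\|L\|\le R$. Put
$$u_k=\sum_{j<k}w_j,\qquad\pi_k=\sum_{j\le k}P_j,\qquad\hat A_k=\sum_{j\le k}u_jP_j-\diag\hat x((\pi_k)_{ii})-L,$$
and let $\ell_k$ be the lowest eigenvalue of $\hat A_k$. By Kakutani's theorem, there is a point where each $P_k$ minimizes $P\mapsto\tr\hat A_kP$, the vector $w$ is supported by the maximizers of $\ell_k$, and $L$ maximizes $L'\mapsto\tr L'(Q-\pi_K)$.

Suppose $\pi_K\ne Q$. Then $\|L\|=R$, and $\tr L(Q-\pi_K)>0$. The matrix $Q'=Q+\lambda_{\min}(Q)L/R$ is nonnegative, with trace $3$. Comparing each $P_k$ with $Q'/K$, and summing, we get
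$$R\lambda_{\min}(Q)\le\tr L(Q'-\pi_K)\le C.$$
We fix $R$ large, independently of $K$, so that this is impossible. Thus $\pi_K=Q$.

Let $\ell^*=\max\ell_k$, and $A_k=\hat A_k-\ell^*I$. Then $\tr A_kP_k=3(\ell_k-\ell^*)/K\le0$, and $A_k\ge0$ on the support of $w$. Up to the first point of this support $u_k=0$, so that $A_k$ decreases, and $A_0\ge0$. After its last point $u_k=1$, and
$$\frac3K(\ell_k-\ell_{k-1})\ge\tr(\hat A_k-\hat A_{k-1})P_k\ge\|P_k\|^2-\sum_i(P_k)_{ii}^2\ge0.$$
Hence also $A_K\ge0$.

Keep only the points $\pi_k$ with $k=0$, $k=K$, or $w_k>0$, and join them by segments, parametrized by the trace. On each segment $u$ takes the common value of the corresponding $u_k$. Define $A(t)$ by the first equation in (\ref{comp}), starting from $A_0$. It agrees with $A_k$ at the retained points, and is concave on each segment, so that $A(t)\ge0$.

At constant $u$, the form $\tr(A\,d\pi)$ is exact in $\pi$. Its integral is therefore the same as along the polygon through all the $\pi_k$, namely $\sum\tr A_kP_k+O(1/K)\le C/K$. Let $K\to\infty$ along a subsequence on which $\pi,A$ converge uniformly, $\dot\pi$ weakly, and $u$ almost everywhere. In the limit, the first equation in (\ref{comp}) holds, and $\int\tr(A\dot\pi)\,dt\le0$. Since $A,\dot\pi\ge0$, this gives the second.
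\end{proof}

We now recall the interpolation bound of \cite[Section 15.7]{Tal}, \cite[Lemma 2]{Pan18}, whose proof is not affected by the external field. For a path with a step function $u$, and a symmetric matrix $\lambda$, let $f(t,y)$, $y\in\mathbb R^3$, solve
$$\partial_tf+\frac{\beta^2}2\tr\dot\pi\bigl(\nabla^2f+u\nabla f\nabla f^T\bigr)=0,\qquad f(3,y)=\log\sum_{\epsilon\in\{-1,1\}^3}e^{y\cdot\epsilon+\epsilon\cdot\lambda\epsilon}.$$
Then, for every $N$,
\begin{equation}\label{gt}
\frac1NE\log Z_N(Q)\le Ef(0,\beta hz{\bf1})-\tr\lambda Q-\frac{\beta^2}2\int_0^3u\tr(\pi\dot\pi)\,dt.
\end{equation}

Let $B_t=\int_0^t\dot\pi^{1/2}dW$, where $W$ is a Brownian motion in $\mathbb R^3$, and let $\mathcal F_t$ be generated by $z$ and $W$ up to time $t$. For an $\mathcal F_3$-measurable probability $\rho$ on $\{-1,1\}^3$, with marginals $\rho_i$ and entropy $\mathcal S(\rho)$, put $m_t=E[\rho(\epsilon)|\mathcal F_t]$, $\Sigma_t=Em_tm_t^T$, and
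\begin{align*}
\Psi(\rho)={}&E\bigl[\beta(hz{\bf1}+B_3)\cdot m_3+\mathcal S(\rho)\bigr]+\tr\lambda\bigl(E\rho(\epsilon\epsilon^T)-Q\bigr)\\
&+\frac{\beta^2}2\int_0^3u\tr[(\Sigma-\pi)\dot\pi]\,dt.
\end{align*}
Solve $dY=\beta^2u\dot\pi\nabla f\,dt+\beta\,dB$ from $\beta hz{\bf1}$, and take $\rho\propto\exp(Y_3\cdot\epsilon+\epsilon\cdot\lambda\epsilon)$. It\^o's formula shows that $m_t=\nabla f(t,Y_t)$, and that $\Psi(\rho)$ equals the right hand side of (\ref{gt}). Since $\Psi$ is Lipschitz in $u\in L^1$, uniformly in $\rho$, we have for every path
\begin{equation}\label{sup}
\frac1NE\log Z_N(Q)\le\sup_\rho\Psi(\rho).
\end{equation}

From now on we use the path of Theorem \ref{path}. Define three correlated copies of the Parisi diffusion by
$$dX^i=\beta^2x_i\Phi'(s_i,X^i)\,ds_i+\beta\,dB^i,\qquad X_0^i=\beta hz.$$
Let $M_i,g_i,\theta_i$ be the corresponding derivatives of $\Phi$. Notice that $X_t^i$ has the law of $X_{s_i(t)}$. Let $\rho^*$ be the product probability with means $M_i(3)$, and put
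$$\Gamma_{ij}(t)=EM_iM_j,\qquad\mathcal E=\int_0^3\sum_{i,j}A_{ij}\dot\pi_{ij}\,E(g_ig_j)\,dt.$$

\begin{theorem}\label{small}
If $\delta>0$ is smaller than a suitable constant, and $N^{-1}E\log Z_N(Q)>3\bar\alpha-\delta^3$, then
\begin{equation}\label{three}
\mathcal E+\|A(3)\|+\sum_{i<j}\bigl(\Gamma_{ij}(3)-Q_{ij}\bigr)^2\le C\delta^3.
\end{equation}
\end{theorem}

\begin{proof}
Given $\rho$, let $\tilde X_t^i=\beta hz+\beta B_t^i+\beta^2\int_0^tx_im^ids_i$, and let $\tilde\rho_i$ be the law on $\{-1,1\}$ with mean $\tanh\tilde X_3^i$. We have
$$\log2\cosh\tilde X_3^i=\tilde X_3^im_3^i+\mathcal S(\rho_i)+\KL(\rho_i|\tilde\rho_i),$$
where $\KL$ is the relative entropy. It\^o's formula for $\Phi(s_i,\tilde X^i)$, and the martingale property of $m^i$, then give
$$E\bigl[\beta(hz+B_3^i)m_3^i+\mathcal S(\rho_i)\bigr]+\frac{\beta^2}2\int x_i(\Sigma_{ii}-s_i)\,ds_i=\bar\alpha-d_i,$$
where
$$d_i=\frac{\beta^2}2E\int x_i\bigl(m^i-\Phi'(s_i,\tilde X^i)\bigr)^2ds_i+E\KL(\rho_i|\tilde\rho_i).$$
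Let $d=\sum_id_i+E\KL(\rho|\rho_1\otimes\rho_2\otimes\rho_3)$. Gronwall's lemma gives $E(\tilde X_3^i-X_3^i)^2\le Cd_i$, and so, by Pinsker's inequality, $d\ge c_0E|\rho-\rho^*|^2$ for a constant $c_0>0$.

By the first equation in (\ref{comp}),
$$\Psi(\rho)=3\bar\alpha-d+\tr\lambda\bigl(E\rho(\epsilon\epsilon^T)-Q\bigr)+\frac{\beta^2}2\int\tr[(\Sigma-\pi)\,dA].$$
We integrate by parts, use $A\dot\pi=0$ and $\tr A(0)\Sigma_0\ge0$, and choose $\lambda=-\frac{\beta^2}2A(3)-c_1\Xi$, where $\Xi=E\rho^*(\epsilon\epsilon^T)-Q$. For a small constant $c_1>0$, we find
\begin{align*}
3\bar\alpha-\Psi(\rho)\ge{}&\frac{c_0}2E|\rho-\rho^*|^2+\frac{c_1}2\|\Xi\|^2\\
&+\frac{\beta^2}2\int\tr(A\,d\Sigma)+\frac{\beta^2}2\tr\bigl(A(3)E\Cov_\rho(\epsilon)\bigr).
\end{align*}
All four terms are nonnegative. By (\ref{sup}), for some $\rho$ their sum is at most $\delta^3$. This bounds $\Xi$, whose off-diagonal entries are $\Gamma_{ij}(3)-Q_{ij}$. Since $\rho$ is close to $\rho^*$, we have $E\Cov_\rho(\epsilon)\ge cI$, and so $\|A(3)\|\le C\delta^3$. In particular $\|A(t)\|\le C$ for all $t$.

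Finally, $\int\tr(A\,d\Sigma)$ is a nonnegative quadratic form in the martingale $m$. It is bounded by $CE|m_3|^2$, and equals $\beta^2\mathcal E$ for $m=M$. Hence $\beta^2\mathcal E\le2\int\tr(A\,d\Sigma)+CE|\rho-\rho^*|^2\le C\delta^3$.
\end{proof}

\section{The cost of violating ultrametricity}

We now show that (\ref{three}) forces each pair of diffusions to move almost together up to some time, and to gain almost no correlation afterward. The randomness of $g$ is essential here. In the spherical two spin model, ultrametricity can be violated at no cost \cite{PT}.

\begin{theorem}\label{cubic}
Let $q_{\min}<a\le1$. For every $N$, and every overlap matrix $Q$ such that $Q_{12},Q_{23}\ge a$ and $\Delta=\min(Q_{12},Q_{23})-Q_{13}>0$,
$$\frac1NE\log Z_N(Q)\le3\bar\alpha-c\Delta^3.$$
\end{theorem}

Up to sign, there are four vectors in $\{-1,1\}^3$, and any three are linearly independent. If $Q$ were singular, at most two of them would occur among the sites. Then two replicas would agree up to sign, which the hypotheses exclude. So Section 4 applies, and it is enough to deduce $\Delta\le C\delta$ from (\ref{three}), for small $\delta$.

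Choose $q_{\min}<a_1<a_2<a$, and put $s_*=a_2^2/2$, $u_*=x(a_1)(a_2-a_1)^2/9>0$. Let $t_0$ be the first time when $\min_is_i=s_*$, and $t_1=\inf\{t\ge t_0:u(t)\ge u_*\}$.

For almost every $t$, the nonnegative function $t'\mapsto\tr A(t')\dot\pi(t)$ vanishes at $t$, and so does its derivative. Thus $\sum_ix_i\dot s_i^2=u\|\dot\pi\|^2\le u$. While $u\le u_*$, a coordinate $s_i\ge a_1$ has speed at most $(a_2-a_1)/3$, and cannot pass $a_2$. Therefore $t_1<3$, and either $t_1=t_0$, or all $s_i(t_1)\le a_2$. In both cases,
\begin{equation}\label{start}
|\pi_{ij}(t_1)|\le a_2\qquad\text{if }\min(s_i(t_0),s_j(t_0))\le2s_*.
\end{equation}
All times below belong to $[t_0,3]$.

\medskip\noindent
\emph{Reduction to pairs.} Let $\xi_i$ be the columns of $\dot\pi^{1/2}$, and define
$$D_{ij}=E(g_i-g_j)^2,\qquad G_{ij}=E|\theta_i\xi_i-\theta_j\xi_j|^2.$$
We claim that, for each pair $i\ne j$,
\begin{equation}\label{pair}
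\int_{t_0}^3A_{ij}^2\,(G_{ij}+D_{ij})\,dt\le C\delta^3.
\end{equation}
The matrix $(A_{ij}\dot\pi_{ij})$ is nonnegative by Schur's theorem, and has zero row sums by (\ref{comp}). So the integrand of $\mathcal E$ is nonnegative, and equals $-\sum_{i<j}A_{ij}\dot\pi_{ij}D_{ij}$. Since $\dot A_{ij}=u\dot\pi_{ij}$ for $i\ne j$, multiplication by $2u\zeta$, for any function $0\le\zeta\le C$, gives
\begin{equation}\label{lap}
-\sum_{i<j}\int_{t_0}^3\zeta D_{ij}\,d(A_{ij}^2)\le C\delta^3.
\end{equation}

We look for a $\zeta$ which makes all the $\zeta D_{ij}$ nondecreasing. By Theorem \ref{site}(c), and the inequality $\sqrt{G_{ij}}\ge|n(s_i)\sqrt{\dot s_i}-n(s_j)\sqrt{\dot s_j}|$,
\begin{equation}\label{clock}
|s_i-s_j|\le C\sqrt{D_{ij}},\qquad|\dot s_i-\dot s_j|\le C\bigl(\sqrt{G_{ij}}+\sqrt{D_{ij}}\bigr).
\end{equation}
Then (\ref{ito}) gives
\begin{align*}
\dot D_{ij}&\ge\beta^2G_{ij}-CD_{ij}-C\sqrt{D_{ij}}\,|x_i\dot s_i-x_j\dot s_j|\\
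&\ge\frac{\beta^2}2G_{ij}-C(1+k_{ij})D_{ij},\qquad k_{ij}=\frac{|x_i-x_j|}{|s_i-s_j|}\min(\dot s_i,\dot s_j),
\end{align*}
with $k_{ij}=0$ when $s_i=s_j$.

We have $\int k_{ij}\,dt\le2$. Indeed, by linearity in $\mu$, it is enough to take $x=1_{[q,1]}$. Then $k_{ij}$ vanishes outside an interval where, say, $s_j<q\le s_i$. There $b=s_i-q$ increases, $b'=q-s_j$ decreases, and $k_{ij}=\min(\dot b,-\dot b')/(b+b')$. On the part where $b\le b'$, the denominator is at least the final value of $b$ on this part, so the integral is at most $1$. The other part is symmetric.

Thus $\zeta=\exp\bigl(C\int_{t_0}^t(1+\sum_{i<j}k_{ij})\bigr)$ is bounded, and $\frac d{dt}(\zeta D_{ij})\ge c(G_{ij}+D_{ij})$ for all pairs. We integrate (\ref{lap}) by parts. The boundary term at $t_0$ has the right sign, and that at $3$ is $O(\delta^6)$. This proves (\ref{pair}).

\medskip\noindent
\emph{Approximate monotonicity.} Fix a pair, and write $A,D,G$ for $A_{ij},D_{ij},G_{ij}$. The functions $e_\pm=E(M_i\mp M_j)^2$ are nondecreasing, and $e_++e_-\ge4\Gamma(s_*)$. Taking for $\pm$ the sign of $\dot\pi_{ij}$, we claim that
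\begin{equation}\label{emb}
|\dot\pi_{ij}|\,e_\pm^{3/2}\le C(G+D).
\end{equation}
Since $\dot\pi\ge0$, we have
$$G\ge|\dot\pi_{ij}|\bigl[E(\theta_i\mp\theta_j)^2-(n(s_i)-n(s_j))^2\bigr].$$
Let $\Theta=|g_i-\chi(s_i,\pm M_j)|+|\theta_i-\vartheta(s_i,\pm M_j)|$. By (\ref{clock}) and Theorem \ref{site}, it follows that $|\dot\pi_{ij}|E\Theta^2\le C(G+D)$. Comparing the values of $\vartheta/\chi$ at $M_i$ and $\pm M_j$, we also get $|M_i\mp M_j|\le C\Theta/g_i$. Therefore
$$e_\pm\le CE|M_i\mp M_j|^{4/3}\le C(E\Theta^2)^{2/3}(Eg_i^{-4})^{1/3},$$
which proves (\ref{emb}).

Let $\mathcal V_\pm$ be the total upward and downward variations of $A^3$ on $[t_0,3]$. From (\ref{pair}) and (\ref{emb}),
\begin{equation}\label{var}
e_\pm(t_0)^{3/2}\,\mathcal V_\pm\le C\delta^3.
\end{equation}
Call the pair \emph{aligned} if $e_-(t_0)\ge e_+(t_0)$. For such a pair, $\mathcal V_-\le C\delta^3$. Since also $|A(3)|\le C\delta^3$,
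\begin{equation}\label{mono}
A(t)\le A(t')+C\delta\quad(t\le t'),\qquad A(t)\le C\delta.
\end{equation}
In particular, $A$ is within $C\delta$ of its running maximum.

After $t_1$ we have $d\Gamma_{ij}=\psi\,dA$, where $\psi=\beta^2E(g_ig_j)/u$ is positive, with supremum and total variation at most $C$. Integration by parts gives, for an aligned pair, and $t\ge t_1$,
\begin{equation}\label{after}
\Gamma_{ij}(3)\ge\Gamma_{ij}(t)-C\delta,\qquad|\Gamma_{ij}(3)-\Gamma_{ij}(t)|\le C\sup_{[t,3]}|A|.
\end{equation}

\medskip\noindent
\emph{The splitting time.} Consider an aligned pair with $|Q_{ij}|\ge a$, and $\min(s_i(t_0),s_j(t_0))\le2s_*$. We show that there is a time $t_{ij}>t_1$ such that
\begin{equation}\label{split}
e_++|s_i-s_j|\le C\delta\ \text{ on }[t_0,t_{ij}],\qquad|Q_{ij}-\Gamma_{ij}(t_{ij})|\le C\delta.
\end{equation}

By (\ref{start}), $|\int_{t_1}^3u^{-1}dA|\ge a-a_2$. The function $1/u$ is monotone and bounded on $(t_1,3]$, so that $|A|\ge c$ somewhere on $[t_1,3]$. By (\ref{mono}), $A\le-c$ on the whole of $[t_0,t_1]$. Hence $\mathcal V_+\ge c$, and (\ref{var}) gives $e_+(t_0)\le C\delta^2$.

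Let $t_{ij}$ be the first time when $A=-\delta$. After it, $|A|\le C\delta$ by (\ref{mono}). The second part of (\ref{split}) follows from (\ref{after}) and (\ref{three}).

For the first part, put $v=|\xi_i-\xi_j|^2$, and $\Lambda=\dot s_i+\dot s_j=v+2\dot\pi_{ij}$. By Theorem \ref{site}(b), $|s_i-s_j|\le C\sqrt{e_+}$. Hence $E(g_i-g_j)^2$ and $E(\theta_i-\theta_j)^2$ are at most $Ce_+$, and the triangle inequality gives
\begin{equation}\label{gron}
v\le C(G+e_+\Lambda),\qquad\dot e_+=\beta^2E|g_i\xi_i-g_j\xi_j|^2\le C(G+e_+).
\end{equation}
For $r\le t\le t_{ij}$, we have $|A(r)|\ge\max(\delta,|A(t)|-C\delta)\ge c|A(t)|$. By (\ref{pair}) and Gronwall's lemma,
$$e_+(t)\le C\Bigl(\delta^2+\frac{\delta^3}{A(t)^2}\Bigr)\le C\delta,\qquad\int_{t_0}^{t_{ij}}v\,dt\le C\delta.$$
Using again the monotonicity of $1/u$,
$$\int_{t_0}^{t_{ij}}\frac\Lambda{A^2}\,dt\le\frac C\delta+C+2\Bigl|\int_{t_1}^{t_{ij}}\frac1u\,d\Bigl(\frac1A\Bigr)\Bigr|\le\frac C\delta.$$
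Finally, by (\ref{gron}),
$$|\dot s_i-\dot s_j|\le\sqrt{2v\Lambda}\le C\Bigl(\sqrt{G\Lambda}+\delta+\delta^{3/2}\frac\Lambda{|A|}\Bigr).$$
By the Cauchy-Schwarz inequality and (\ref{pair}), each term has integral at most $C\delta$ on $[t_0,t_{ij}]$. Since $|s_i-s_j|\le C\delta$ at $t_0$, we have proved (\ref{split}).

Notice that (\ref{split}) implies $Q_{ij}\ge\Gamma(s_*)-C\delta>0$, because
\begin{equation}\label{pol}
2\Gamma_{ij}=\Gamma(s_i)+\Gamma(s_j)-e_+.
\end{equation}
If the pair is not aligned, we change the signs of $M_j,\theta_j,\xi_j$, and of the $ij$ entries of $\pi,A,Q$. This preserves all the relations used, and the same argument shows that the original $Q_{ij}$ is negative. So every pair with $Q_{ij}\ge a$, and $\min(s_i(t_0),s_j(t_0))\le2s_*$, is aligned and satisfies (\ref{split}).

\medskip\noindent
\emph{End of the proof.} One of the pairs $12$, $23$ contains an index with $s_i(t_0)=s_*$. For this pair, (\ref{split}) gives $s_2(t_0)\le2s_*$. Hence (\ref{split}) holds for both pairs. Suppose, by symmetry, that $t_{12}\le t_{23}$. By the triangle inequality, the first part of (\ref{split}) holds on $[t_0,t_{12}]$ also for the pair $13$, which is therefore aligned. By (\ref{three}), (\ref{after}), (\ref{pol}) and (\ref{split}),
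$$Q_{13}\ge\Gamma_{13}(t_{12})-C\delta\ge\Gamma_{12}(t_{12})-C\delta\ge Q_{12}-C\delta.$$
This proves Theorem \ref{cubic}.

\medskip
Let us put together Theorems \ref{rate} and \ref{cubic}. For a large constant $C_0$, define
$$\delta_N=C_0N^{-1/9}(\log N)^{1/3}.$$
Call a triple of configurations \emph{bad} if two of its overlaps are at least $a$, and the third is smaller than their minimum by more than $\delta_N$. For the overlap matrix $Q$ of a bad triple, we have
$$E\log\frac{Z_N(Q)}{Z_N^3}\le-N^{2/3}\log N.$$
This logarithm is a $C\sqrt N$-Lipschitz function of $J$, and there are at most $(N+1)^3$ matrices $Q$. By Gaussian concentration,
\begin{equation}\label{bad}
P\Bigl(\Omega_J(\text{bad triples})>e^{-2N^{2/3}}\Bigr)\le e^{-N^{1/3}}.
\end{equation}

\section{The overlap as a constant of motion}

A \emph{local trajectory}, with step $\eta$, is a sequence of random configurations $\sigma_0,\dots,\sigma_T$, $T\ge2$, with two properties. Consecutive configurations differ in at most $\eta N$ sites. Given $J$, the law of each $\sigma_k$ has density at most $\exp(N^{1/9})$ with respect to $\omega_J$.

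The second property holds for any Markov chain which preserves $\omega_J$, if it is started from $\omega_J$, or from $\omega_J$ conditioned on a set of mass at least $\exp(-N^{1/9})$. However, we need no Markov property, and the moves may depend on $J$ in any way.

\begin{theorem}\label{main}
Let $\beta>0$, $h\ge0$. Let $(\sigma_k)$ be a local trajectory, and let $\tau$ be drawn from $\omega_J$, independently of the trajectory given $J$.

\noindent
(a) For $q_{\min}<a\le1$, with probability at least $1-C\exp(-cN^{1/5})$,
$$\max_{k,l\le T}\bigl|q(\sigma_k,\tau)\vee a-q(\sigma_l,\tau)\vee a\bigr|\le2\eta+C\,\frac{(\log N)^{1/3}}{N^{1/9}}\log T.$$
(b) If $\eta\to0$, and $\log T=o\bigl(N^{1/9}(\log N)^{-1/3}\bigr)$, then
$$\max_{k\le T}|q(\sigma_k,\tau)-q(\sigma_0,\tau)|\to0\qquad\text{in probability}.$$
\end{theorem}

We cannot apply (\ref{bad}) to three points of the trajectory, since they are strongly dependent. Instead, we connect them through equilibrium configurations in their neighborhoods. First we must show that these neighborhoods have enough mass, even at the rare points which the trajectory visits.

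Let $\mathcal B(\sigma,r)=\{\rho:q(\sigma,\rho)\ge r\}$, and $L_r=\log\omega_J(\mathcal B(\sigma,r))$, where $\sigma$ is drawn from $\omega_J$. Given $\sigma$, the law of $J$ has density proportional to $\omega_J(\sigma)$ with respect to the Gaussian measure. This density is log-concave, and so the Gaussian concentration inequality remains valid \cite{Led}. The function $L_r$ is $C\sqrt N$-Lipschitz in $J$, and by gauge invariance its conditional law does not depend on $\sigma$. Hence
$$P\bigl(|L_r-EL_r|>N^{3/5}\bigr)\le2e^{-cN^{1/5}}.$$
Let $r_N$ be the largest of the possible overlap values $r$ for which $EL_r\ge-2N^{3/5}$. Applying the last inequality at $r_N$, and at the next value if there is one, we find
\begin{equation}\label{top}
P\bigl(L_{r_N}<-3N^{3/5}\bigr)+\med{1_{\{q_{12}>r_N\}}}\le Ce^{-cN^{1/5}}.
\end{equation}

Put $p=\exp(-3N^{3/5})$, and $\kappa=\exp(-N^{2/3})$. We may assume $\log T\le N^{1/9}$, since otherwise (a) is trivial. We use (\ref{bad}), (\ref{top}), Markov's inequality, the bound on the densities, and a union bound over $k$. With probability at least $1-C\exp(-cN^{1/5})$, the following hold for all $k\le T$:
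\begin{itemize}
\item[(i)] $\omega_J(\mathcal B(\sigma_k,r_N))\ge p$, and $q(\sigma_k,\tau)\le r_N$;
\item[(ii)] the pairs $(\rho,\rho')$ such that $(\sigma_k,\rho,\rho')$ is bad have mass at most $\kappa$;
\item[(iii)] the $\rho$ such that $(\sigma_k,\tau,\rho)$ is bad have mass at most $\kappa$.
\end{itemize}

The rest of the proof of (a) is deterministic. Let $j_*=\lceil\log_2T\rceil$, $p_j=2^{-j}p$, and $r^{(j)}=r_N-2\eta-2j\delta_N$. Notice that $4\kappa\le p_{j_*}^2$. We claim that, for $j\le j_*$, as long as $r^{(j)}\ge a$,
\begin{equation}\label{double}
\omega_J\bigl(\mathcal B(\sigma_k,r^{(j)})\cap\mathcal B(\sigma_l,r^{(j)})\bigr)\ge p_j\qquad\text{if }|k-l|\le2^j.
\end{equation}
For $j=0$ this follows from (i), because one step changes any overlap by at most $2\eta$.

Assume (\ref{double}) for $j$, and let $|k-l|\le2^{j+1}$, $r^{(j+1)}\ge a$. Choose a time $k'$ within $2^j$ of both $k$ and $l$. Let $\mathcal A$ and $\mathcal A'$ be the intersections in (\ref{double}) for $(k,k')$ and $(k',l)$. Discard from $\mathcal A'$ those $\rho'$ such that, for every $\rho\in\mathcal A$, one of the triples $(\sigma_{k'},\rho,\rho')$, $(\sigma_k,\rho,\rho')$ is bad. By (ii), the discarded mass is at most $2\kappa/p_j\le p_j/2$.

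For each remaining $\rho'$, and a suitable $\rho\in\mathcal A$, the first triple gives $q(\rho,\rho')\ge r^{(j)}-\delta_N$, and then the second gives $q(\sigma_k,\rho')\ge r^{(j)}-2\delta_N$. Since also $q(\sigma_l,\rho')\ge r^{(j)}$, we have (\ref{double}) for $j+1$.

Now take any $k,l$, and let $r=\min(q(\sigma_k,\tau),r^{(j_*)})$. By (i),
$$r\ge q(\sigma_k,\tau)-2\eta-2j_*\delta_N.$$
Suppose that $r\ge a+\delta_N$. By (\ref{double}) and (iii), there is a $\rho$, with overlap at least $r$ with both $\sigma_k$ and $\sigma_l$, such that neither $(\sigma_k,\tau,\rho)$ nor $(\sigma_l,\tau,\rho)$ is bad. Then $q(\rho,\tau)\ge r-\delta_N$, and $q(\sigma_l,\tau)\ge r-2\delta_N$. If instead $r<a+\delta_N$, we simply have $a>r-\delta_N$. In both cases,
$$q(\sigma_l,\tau)\vee a\ge q(\sigma_k,\tau)-2\eta-(2j_*+2)\delta_N.$$
Exchanging $k$ and $l$, we obtain (a).

For (b), we let $a$ decrease to $q_{\min}$, after $N\to\infty$. If $h=0$, then $q_{\min}=0$ \cite{AC1}, and it is enough to apply (a) to both $\tau$ and $-\tau$. If $h>0$, Talagrand's positivity theorem \cite[Section 14.10]{Tal} states that $\med{1_{\{q_{12}\le q_{\min}-\varepsilon\}}}$ is exponentially small in $N$, for every $\varepsilon>0$. By a union bound, no $q(\sigma_k,\tau)$ falls below $q_{\min}-\varepsilon$, with probability tending to one. The proof of Theorem \ref{main} is complete.

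\medskip
When the overlap is selfaveraging, its conservation carries no information. When replica symmetry is broken, it prevents relaxation. Indeed,
\begin{equation}\label{gg}
\lim_{N\to\infty}\med{(q_{12}-q_{13})^2}=d(\beta,h)=
\begin{cases}2\int q^2d\mu,&h=0,\\ \int q^2d\mu-\bigl(\int q\,d\mu\bigr)^2,&h>0.\end{cases}
\end{equation}
This follows from known consequences of the differentiability of the Parisi formula \cite[Section 3.7]{PanB}. One has $\med{q_{12}^2}\to\int q^2d\mu$. For $h>0$, one has also $\med{q_{12}}\to\int q\,d\mu$, and the Ghirlanda-Guerra relation $2\med{q_{12}q_{13}}-\med{q_{12}^2}-\med{q_{12}}^2\to0$. For $h=0$, $\med{q_{12}q_{13}}=0$ by symmetry.

Thus $d(\beta,h)>0$ whenever $\mu$ is not a single atom. This is the case in the whole region below the Almeida-Thouless line \cite{Ton}, \cite{Che}, and in particular for $h=0$, $\beta>1$.

Let $P_J$ be the kernel of Glauber dynamics, which picks a site at random, and resamples its spin from $\omega_J$ given the other spins.

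\begin{theorem}\label{glauber}
Let $\beta>0$, $h\ge0$ be such that $\mu$ is not a single atom, and let $\log T=o\bigl(N^{1/9}(\log N)^{-1/3}\bigr)$. For Glauber dynamics started from a sample $\sigma_0$ of $\omega_J$,
$$\liminf_{N\to\infty}E\bigl\|P_J^T(\sigma_0,\cdot)-\omega_J\bigr\|_{\rm TV}\ge\frac{d(\beta,h)}4>0,$$
$$\liminf_{N\to\infty}\bigl(E\,q(\sigma_0,\sigma_T)-\med{q_{12}}\bigr)\ge\frac{d(\beta,h)}2>0.$$
\end{theorem}

\begin{proof}
By Theorem \ref{main}(b), $E(q(\sigma_T,\tau)-q(\sigma_0,\tau))^2\to0$. If $\sigma_T$ is replaced by an independent sample of $\omega_J$, the limit is $d(\beta,h)$, by (\ref{gg}). The square takes values in $[0,4]$, and the first bound follows.

Let $m=\omega_J(\sigma)$, and $m^T=E[\sigma_T|J,\sigma_0]$. The kernel $P_J$ is an average of orthogonal projections in $L^2(\omega_J)$, so that $P_J^T\ge P_J^{2T}$. Therefore
$$E\,q(\sigma_0,\sigma_T)-\med{q_{12}}\ge\frac1NE|m^T-m|^2\ge E\,q(m^T-m,\tau)^2.$$
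By Jensen's inequality, $q(m^T-\sigma_0,\tau)\to0$ in $L^2$. So the last expression has the same limit as $E\,q(\sigma_0-m,\tau)^2=\frac12\med{(q_{12}-q_{13})^2}$.
\end{proof}

\section{Outlook and conclusions}

For zero or centered Gaussian field, we have shown that replica symmetry breaking implies breaking of ergodicity, from equilibrium, over stretched exponential times. The argument needs neither a gap in the overlap distribution, nor information on the shape of the Parisi measure.

We do not expect the exponent $1/9$ to be optimal. It is the exponent $1/3$ of Theorem \ref{rate}, divided by the power $3$ of Theorem \ref{cubic}. Even without finite size errors, our argument would require $N\delta^3\gtrsim\log T$ and $\delta\log T\ll1$, and would stop at $1/4$. If the costs $N\delta^3$ of the $1/\delta$ levels could be added, the first condition would become $N\delta^2\gtrsim\log T$, leading to the value $1/3$ of \cite{RM}. We have no proof of this additivity.

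The case of a uniform nonzero field also remains open, since we used gauge invariance in (\ref{bl}) and (\ref{top}). Nor do we prove anything about a quench from infinite temperature, where the initial density is exponentially large in $N$.

\end{document}
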